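# The cost of random word embeddings in covariate-assisted sentiment analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate-assisted word embeddings rescale each word by factors that depend on the author's covariates. Once these factors are present, the embedding matrix no longer restricts which sentiment functions can be expressed. It determines only the ridge penalty needed to express them. This article evaluates that penalty for a Gaussian embedding and finds a phase transition in the number of covariates. The penalty is governed by the dual of a Lorentz norm with one covariate, by a Shannon entropy with two, and by a power sum with three or more. The leading constants are exact whenever the largest word effects are negligible, and the order is determined for every function, uniformly in the lexicon size and embedding dimension. In geometric terms, this gives the asymptotic value of the weighted strong polarization problem for Gaussian vectors.

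**MSC2020 subject classifications:** Primary 62J07; secondary 60D05, 62H30.

**Keywords and phrases:** Group lasso, polarization, random features, representation cost, word embeddings.

## 1. Introduction

The same word can carry different sentiment for different writers. Xu, Dai and Wang [1] model this by multiplying each word embedding by one scaling factor per covariate, and they place a ridge penalty on the factors and the regression vector. Their Yelp study contains a curious finding. Without covariates, a Gaussian random embedding has test error 0.1833, against 0.1492 for an embedding trained on Google News. With covariates, the errors are 0.1443 and 0.1407.

In fact, all embeddings with nonzero columns generate the same class of covariate-assisted functions. They differ only in the penalty assigned to each function. This cost enters the proof of the convergence theorem in [1] as a constant $J^*$, which limits the admissible tuning parameters and is left unevaluated. It is thus natural to ask what a given sentiment function costs under a random embedding.

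In the literature, ridge penalties on entry-wise products are known to induce lasso, bridge and group penalties [2, 3], which covers the one-hot embedding. A general embedding leads to minimizing a sum of inverse powers of linear forms over a sphere. For inverse squares, the worst case is the strong polarization problem of Ball and Frenkel. It was recently solved by Martínez and Ortega-Moreno [4], with weighted versions in [5, 6]. These theorems bound the minimum from above, but do not give its value for random vectors.

Optimization over Gaussian projections has been studied in projection pursuit [7, 8, 9], and for the spherical perceptron with bounded potentials [10]. Polarization of random points has been treated for integrable kernels [11]. With one or two covariates our kernel has infinite mean, and these results do not apply. The closest work in spirit is that of Montanari, Zhong and Zhou [12], who find the asymptotic capacity of the negative perceptron. There all constraints share one threshold, whereas here the word effects may occupy arbitrarily many scales.

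In this paper, we determine the cost for every number of covariates. The simplest case of the main theorem says that independent $e_1,\dots,e_d\sim N(0,I_p)$ satisfy

$$\min_{\|u\|=1}\sum_{j=1}^d\frac1{(e_j^Tu)^2}=(1+o_P(1))\,\frac{d^2}{2(p-1)\log(d/p)}$$

as $d/p\to\infty$, whether $p\ge2$ is fixed or diverges.

Section 2 reduces the cost to a problem on the sphere and introduces the limiting penalties. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Induced penalties

### 2.1. Preambles

Let $E=(e_1,\dots,e_d)\in\mathbb R^{p\times d}$ be an embedding matrix with nonzero columns, and let $B_j(\boldsymbol t)$ be the frequency of word $j$ in a document $\boldsymbol t$. For categorical covariates $x=(x_1,\dots,x_L)$, the sentiment functions of [1] can be written as

$$f_k(\boldsymbol t,x)=\sum_{j=1}^d\theta_j(x)B_j(\boldsymbol t)+\beta_{0,k}(x),\qquad \theta_j(x)=(e_j^T\beta)\prod_{l=1}^Lw^{(l)}_{x_l,j}.\tag{2.1}$$

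Each $\theta_j$ is an $L$-way array of rank at most one. Every collection of such arrays occurs, since $\beta$ can be chosen with all $e_j^T\beta\ne0$. Writing $W$ for the scaling factors, define the *cost*

$$J_E(\theta)=\inf\{\|\beta\|^2+\|W\|_F^2:\ (\beta,W)\text{ represents }\theta\text{ in (2.1)}\}.$$

We call $a_j=\|\theta_j\|_F$ the *strength* of word $j$. Words of strength zero cost nothing, so we discard them and assume $a_1\ge\dots\ge a_d>0$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$.

**Lemma 1.** *The cost is $J_E(\theta)=(L+1)Q_E(a)^{L/(L+1)}$, where*

$$Q_E(a)=\min_{u\in\mathbb S}\sum_{j=1}^d\Big(\frac{a_j}{|e_j^Tu|}\Big)^{2/L}.$$

For unit vectors $e_j$ and positive weights $\alpha_j$ summing to one, Theorem 1 of [5] provides $u\in\mathbb S$ with $\sum_j\alpha_j^2/(e_j^Tu)^2\le1$. Taking $\alpha_j\propto a_j^{2/(L+1)}$ and applying Jensen's inequality gives the upper bound in

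$$\sum_ja_j^{2/L}\le Q_E(a)\le\Big(\sum_ja_j^{2/(L+1)}\Big)^{(L+1)/L}.\tag{2.2}$$

The lower bound is immediate, and is attained when all words share one embedding. The upper bound is attained by the one-hot embedding. For $L=1$, the corresponding costs are $2\|a\|_2$ and the group lasso penalty $2\|a\|_1$.

### 2.2. Limiting penalties

Let $Z\sim N(0,1)$, $c_0=\sqrt{2/\pi}$, $q=p-1$ and $F(k)=2q\log(1+k/p)$. Define

$$\Phi_1(a)=\min\Big\{\sum_j\frac{a_j^2}{\kappa_j}:\ \kappa_j>0,\ \sum_{j\in I}\kappa_j\le F(|I|)\text{ for all }I\subset\{1,\dots,d\}\Big\},\tag{2.3}$$

$$\Phi_2(a)=c_0\sum_ja_j\log\Big(1+\frac{\|a\|_1}{p\,a_j}\Big),\qquad \Phi_L(a)=\nu_L\sum_ja_j^{2/L}\quad(L\ge3),$$

where $\nu_L=\mathbb E|Z|^{-2/L}$.

The function $\Phi_1^{1/2}$ is a variational norm of the kind studied in [13]. Its dual is the Lorentz norm $\{\sum_k(F(k)-F(k-1))v_{(k)}^2\}^{1/2}$, where the coordinates of $v$ are sorted by decreasing magnitude. It also has an explicit form. Put $A_k=\sum_{j\le k}a_j$, and let $0=k_0<\dots<k_r=d$ index the vertices of the least concave majorant of the points $(F(k),A_k)$, $0\le k\le d$. Lemma 4 shows that

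$$\Phi_1(a)=\sum_{i=1}^r\frac{(A_{k_i}-A_{k_{i-1}})^2}{F(k_i)-F(k_{i-1})}.\tag{2.4}$$

Concave majorants play a similar role in the generalized random energy model [14].

When $\|a\|_1/(pa_1)\to\infty$, the function $\Phi_2(a)$ is asymptotic to $c_0\|a\|_1(\mathcal H-\log p)$, where $\mathcal H$ is the Shannon entropy of $a/\|a\|_1$.

## 3. Theory

One assumption is used throughout this section.

**Assumption A.** The columns of $E$ are independent $N(0,I_p)$ vectors with $p\ge2$, and the strengths $a$ are deterministic.

The signs of the word effects and their patterns across covariates may depend on $E$, since they do not enter Lemma 1.

**Theorem 1.** *Under Assumption A, for every $L\ge1$ and $\epsilon\in(0,1)$ there is a constant $C$, depending only on $L$ and $\epsilon$, such that*

$$P\Big(|Q_E(a)-\Phi_L(a)|\le\epsilon\,\Phi_L(a)+Cp\,a_1^{2/L}\Big)\ge1-\epsilon.$$

**Corollary 1.** *Fix $L$. Along any sequence of $(p,d,a)$ satisfying Assumption A and $p\,a_1^{2/L}=o(\Phi_L(a))$,*

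$$J_E(\theta)=(1+o_P(1))\,(L+1)\,\Phi_L(a)^{L/(L+1)}.$$

The condition in Corollary 1 fails when about $p$ or fewer words dominate. Those words are then charged as under a one-hot embedding, up to constants and the normalization of $E$. To state this, let $h=\min(\lfloor p/2\rfloor,d)$, $a'=(a_j)_{j>h}$ and

$$\Psi_L(a)=p^{-1/L}\Big(\sum_{j\le h}a_j^{2/(L+1)}\Big)^{(L+1)/L}.$$

We set $\Phi_L(a')=0$ if $a'$ is empty.

**Theorem 2.** *Under Assumption A, for every $L\ge1$ and $\epsilon\in(0,1)$ there is $C=C(L,\epsilon)$ such that, with probability at least $1-\epsilon$,*

$$C^{-1}\{\Psi_L(a)+\Phi_L(a')\}\le Q_E(a)\le C\{\Psi_L(a)+\Phi_L(a')\}.$$

For $L\ge3$, Theorem 1 is a uniform law of large numbers of the type in [7, 8]. The substance lies in $L=1$ and $L=2$, where $u$ must keep all the projections $e_j^Tu$ away from zero. In (2.3), $\kappa_j$ may be read as the clearance given to word $j$, and $F(k)$ as the total clearance available to $k$ words.

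The independence of $a$ and $E$ cannot be dropped. Fix $u\in\mathbb S$ and retain, with strength one, only the words with $|e_j^Tu|\ge1$. These form a positive fraction of the lexicon, yet their value of $Q_E$ is at most $d$. For $L\le2$ and $d/p\to\infty$, this is of smaller order than $\Phi_L$.

## 4. Examples

### 4.1. Equal strengths

Let all $a_j=1$ and $d/p\to\infty$. To compare with (2.2), use $\bar E=E/\sqrt p$, whose columns have mean squared length one. Theorem 1 gives

$$Q_{\bar E}(a)=(1+o_P(1))\times\begin{cases}\dfrac{p}{2(p-1)}\,\dfrac{d^2}{\log(d/p)},&L=1,\\[2mm] \sqrt{2p/\pi}\;d\log(d/p),&L=2,\\[1mm] \nu_L\,p^{1/L}d,&L\ge3.\end{cases}$$

The range in (2.2) is $[d,d^{1+1/L}]$. With one covariate, a random embedding is therefore within a logarithmic factor of the most expensive embedding, even when $p=2$. With two or more covariates and fixed $p$, it is within a logarithmic or constant factor of the cheapest.

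### 4.2. Strong and weak words

Let $L=1$ and fix $p$. Take $n$ words of strength $1$ and $n^3$ words of strength $n^{-2}$, and let $n\to\infty$. In units of $n^2/(2q\log n)$, the values of $Q_E$ for the two groups alone tend to $1$ and $1/3$. By (2.4), their joint value tends to $3/2$. The groups thus compete for the direction $u$. The single-scale formula $\|a\|_1^2/F(d)$, which gives $4/3$, is not sufficient.

## 5. Summary

This article identifies the penalty that a Gaussian embedding places on a covariate-assisted sentiment function, and shows that its form changes at two covariates. The results concern exact representation of a function with prescribed strengths, and do not by themselves determine the risk of the fitted estimator. When $d/p$ stays bounded, they give the order of the cost but not its leading constant. Whether a nearly optimal direction can be found in polynomial time for $L=1$ and growing $p$ is left open.

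## Appendix

Write $z_j(u)=e_j^Tu$, and let $\sigma$ be the uniform probability measure on $\mathbb S$. We use $q\le p\le2q$ and the classical identities

$$\mathbb E\,e^{-\kappa^2/(2Z^2)}=e^{-\kappa},\qquad\int_{\mathbb R}\big(1-e^{-\kappa^2/(2z^2)}\big)dz=\sqrt{2\pi}\,\kappa,\qquad\kappa\ge0.\tag{A.1}$$

We also use Ville's inequality: a nonnegative martingale of mean one ever exceeds $x$ with probability at most $1/x$. For a sequence $(\kappa_j)$, put $S_k=\sum_{j\le k}\kappa_j$.

**Proof of Lemma 1.** Let $\beta=ru$ with $r>0$ and $u\in\mathbb S$. The $L$ vectors of scaling factors for word $j$ have norms whose product is $a_j/(r|z_j(u)|)$, and they can be rescaled freely subject to this constraint. By the arithmetic–geometric mean inequality, their least total squared norm is $L\{a_j/(r|z_j(u)|)\}^{2/L}$. Minimizing $r^2+Lr^{-2/L}Q_E(a)$ over $r$ gives the result. □

The next lemma supplies the lower bounds. Its smoothing step is a PAC-Bayesian device, as used for lower tails in [15]. Let $\Lambda_1(\kappa)=c_0\kappa\log(1/\kappa)$ and $\Lambda_2(\kappa)=\kappa$.

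**Lemma 2.** *Let $s\in\{1,2\}$, $\epsilon\in(0,1/10)$, $t>0$ and $\kappa_1,\dots,\kappa_d\in(0,2]$. With probability at least $1-e^{-t}$, for all $u\in\mathbb S$ and $1\le k\le d$,*

$$\frac1{s(1-\epsilon)^2}\sum_{j\le k}\frac{\kappa_j^s}{|z_j(u)|^s}\ge\sum_{j\le k}\{(1-2\epsilon)\Lambda_s(\kappa_j)-2\kappa_j^s\}-q\log\frac{2\pi}{\epsilon^3\min_{j\le k}\kappa_j}-t.$$

**Proof of Lemma 2.** For $v\in\mathbb S$, set

$$\psi_j(v)=\frac1s\Big(\frac{\kappa_j}{|z_j(v)|+\epsilon\kappa_j}\Big)^s\,\mathbf 1\{\|e_j\|^2\le2q/\epsilon\},\qquad m_j=\mathbb E\big(1-e^{-\psi_j(v)}\big).$$

The number $m_j$ does not depend on $v$. We first show that

$$m_j\ge(1-2\epsilon)\Lambda_s(\kappa_j)-2\kappa_j^s.\tag{A.2}$$

Write $\kappa=\kappa_j$. The claim is trivial if $s=1$ and $\kappa>1$, so exclude that case. The variable $\|e_j\|^2-z_j(v)^2$ is $\chi_q^2$ and independent of $z_j(v)$. It is at most $q/\epsilon$ with probability at least $1-\epsilon$. Restricting to $|z_j(v)|\le1$ gives

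$$\frac{m_j}{1-\epsilon}\ge c_0\int_0^1\big(1-e^{-(\kappa/(z+\epsilon\kappa))^s/s}\big)e^{-z^2/2}dz\ge c_0\int_{\epsilon\kappa}^{1}\big(1-e^{-(\kappa/z)^s/s}\big)dz-\kappa^s,$$

because removing the factor $e^{-z^2/2}$ changes the integral by at most $\int_0^1(\kappa/z)^sz^2dz\le\kappa^s$. For $s=2$, the first term on the right is at least $(1-\epsilon)\kappa-\kappa^2$ by (A.1). For $s=1$, it is at least $c_0\int_\kappa^1(\kappa/z-\kappa^2/z^2)dz\ge\Lambda_1(\kappa)-\kappa$. This proves (A.2).

Ville's inequality, applied to $\int\prod_{j\le k}\{e^{-\psi_j}/(1-m_j)\}d\sigma$, shows that with probability at least $1-e^{-t}$,

$$\int\exp\Big(-\sum_{j\le k}\psi_j\Big)d\sigma\le\exp\Big(t-\sum_{j\le k}m_j\Big)\quad\text{for all }k.\tag{A.3}$$

Fix $u$ and $k$. Let $\mathcal C$ be the cap about $u$ of angular radius $\delta=\epsilon^3\min_{j\le k}\kappa_j/2$. Since $\sin(\delta\phi/\pi)\ge(\delta/\pi)\sin\phi$ on $[0,\pi]$, we have $\sigma(\mathcal C)\ge(\delta/\pi)^q$.

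A uniform point of $\mathcal C$ is $v=u\cos\phi+\xi\sin\phi$, where $\xi$ is uniform on the unit sphere of $u^\perp$ and independent of $\phi\le\delta$. Put $\zeta_j=e_j^T\xi\sin\phi$. If $\|e_j\|^2\le2q/\epsilon$, the average of $\zeta_j^2$ over $\mathcal C$ is at most $2\delta^2/\epsilon\le\epsilon^4\kappa_j^2$. Moreover,

$$|z_j(u)|\cos\delta\le|z_j(v)|+|\zeta_j|\le(|z_j(v)|+\epsilon\kappa_j)\Big(1+\frac{|\zeta_j|}{\epsilon\kappa_j}\Big).$$

As $\cos\delta\ge1-\epsilon^2$, the average $\bar\psi_j$ of $\psi_j$ over $\mathcal C$ satisfies

$$\bar\psi_j\le\frac1s\Big(\frac{1+\epsilon}{\cos\delta}\Big)^s\frac{\kappa_j^s}{|z_j(u)|^s}\le\frac{\kappa_j^s}{s(1-\epsilon)^2|z_j(u)|^s}.$$

By Jensen's inequality, the left side of (A.3) is at least $(\delta/\pi)^q\exp(-\sum_{j\le k}\bar\psi_j)$. Together with (A.2), this proves the lemma. □

The upper bounds use multiplicative martingales in the manner of Kahane [16], and add one constraint at a time as in Talagrand [17]. A second martingale, with a slightly larger exponent, is what yields the sharp factor $2$.

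**Lemma 3.** *For each $\epsilon\in(0,1/10)$ there is $\kappa_*\in(0,1/e)$ with the following property. Suppose that*

$$0<\kappa_k\le\kappa_*,\qquad S_k\le(2-6\epsilon)q\log(1/\kappa_k),\qquad k=1,\dots,d.\tag{A.4}$$

*Let $Y_1,\dots,Y_d$ be independent, where $Y_j$ has density $e^{\kappa_j-\kappa_j^2/(2z^2)}$ with respect to $N(0,1)$. Let $U\subset\mathbb S$ and $D\subset\mathbb R^d$ be deterministic closed sets with $\sigma(U)\ge4^{-p}$ and $P(Y\notin D)\le\epsilon e^{-p}$. Then, with probability at least $1-3\epsilon$, some $u\in U$ satisfies $E^Tu\in D$.*

**Proof of Lemma 3.** Let $\sigma_U$ be the uniform probability measure on $U$. Put $g_j(u)=\exp\{-\kappa_j^2/(2z_j(u)^2)\}$ and $\gamma=1-\epsilon$. By (A.1),

$$M_k=e^{S_k}\int\prod_{j\le k}g_j\,d\sigma_U,\qquad N_k=e^{S_k/\gamma}\int\prod_{j\le k}g_j^{1/\gamma^2}d\sigma_U$$

are martingales of mean one. Let $\mu_k$ be the probability measure proportional to $\prod_{j\le k}g_j\,d\sigma_U$. Let $\tau$ be the first $k$ with $M_k<e^{-p}$ or $N_k>1/\epsilon$, and set $\tau=d$ if there is none.

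We first show that $\mu_{k-1}$ cannot concentrate near a subspace of small dimension when $k\le\tau$. On that event, Hölder's inequality gives, for any Borel set $T$,

$$\mu_{k-1}(T)\le M_{k-1}^{-1}N_{k-1}^{\gamma^2}e^{(1-\gamma)S_{k-1}}\sigma_U(T)^{1-\gamma^2}\le\epsilon^{-1}e^{p+\epsilon S_k}\sigma_U(T)^{\epsilon(2-\epsilon)}.$$

Put $\ell=\lceil\epsilon q\rceil$. Take $T=\{u\in\mathbb S:\operatorname{dist}(u,V)\le r\}$, where $V$ is a subspace of dimension $i\le\ell$ and $r=\kappa_k^{1-\epsilon}$. If $G\sim N(0,I_p)$ and $G_1$ is its projection on $V^\perp$, then

$$\sigma(T)\le\mathbb E\exp\{(\|G\|^2-\|G_1\|^2/r^2)/4\}\le2^{p/2}r^{p-i}.$$

Hence $\sigma_U(T)\le6^pr^{(1-\epsilon)q}$. Set $c=\epsilon^2/2$. Using (A.4) and $(1-\epsilon)^2(2-\epsilon)\ge2-5\epsilon$, we obtain

$$\mu_{k-1}(T)\le\epsilon^{-1}(6e)^p\kappa_k^{2cq}\le\kappa_k^c,\tag{A.5}$$

provided that $\kappa_*^c\le\epsilon/(6e)^2$.

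Next, put $X_k=\int(1-g_k)d\mu_{k-1}$, so that $M_k=M_{k-1}e^{\kappa_k}(1-X_k)$. For fixed $u_1,\dots,u_m\in\mathbb S$, let $\Delta_i$ be the distance from $u_i$ to the span of its predecessors, with $\Delta_1=1$. Given $z_k(u_1),\dots,z_k(u_{i-1})$, the variable $z_k(u_i)$ is normal with standard deviation $\Delta_i$. The second identity in (A.1) therefore yields

$$\mathbb E\prod_{i\le m}\{1-g_k(u_i)\}\le\prod_{i\le m}\min(1,\kappa_k/\Delta_i).$$

Integrate $u_m,\dots,u_1$ in turn against $\mu_{k-1}$. By (A.5), each factor with $2\le i\le\ell+1$ contributes at most $\kappa_k^c+\kappa_k^\epsilon$. Writing $\mathbb E_{k-1}$ for expectation given $e_1,\dots,e_{k-1}$, we have on $\{k\le\tau\}$

$$\mathbb E_{k-1}X_k^m\le\kappa_k(2\kappa_k^c)^{m-1},\qquad1\le m\le\ell+1.\tag{A.6}$$

Condition (A.4) implies $\kappa_k\le e^{-S_k/(2q)}$. Comparison with an integral then gives

$$\sum_k\kappa_k^{1+c}\le\kappa_*^{c/2}\sum_k\kappa_ke^{-cS_k/(4q)}\le\omega q,\qquad\text{where }\omega=4\kappa_*^{c/2}/c.$$

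Taking $m=2$ in (A.6) yields $\mathbb E\sum_{k\le\tau}X_k^2\le2\omega q$. Taking $m=\ell+1$ and using $4\kappa_*^c\le1/2$ yields

$$P\Big(\max_{k\le\tau}X_k>\tfrac12\Big)\le8\sum_k\kappa_k^{1+c}(4\kappa_k^c)^{\ell-1}\le16\,\omega q\,2^{-\ell}\le16\omega/\epsilon.$$

Outside this event, the bounds $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ and $\mathbb E_{k-1}X_k\le\kappa_k$ give

$$\log M_\tau\ge-\sum_{k\le\tau}(X_k-\mathbb E_{k-1}X_k)-\sum_{k\le\tau}X_k^2.$$

The first sum is a stopped martingale with variance at most $2\omega q$. By the inequalities of Chebyshev and Markov, $P(M_\tau<e^{-p})\le16\omega/\epsilon+12\omega$. This is at most $\epsilon$ when $\kappa_*$ is small enough. Also $P(\max_kN_k>1/\epsilon)\le\epsilon$. Thus $\tau=d$ and $M_d\ge e^{-p}$ with probability at least $1-2\epsilon$.

Finally, the contribution to $M_d$ from $\{u:E^Tu\notin D\}$ has mean $P(Y\notin D)$. It is therefore smaller than $e^{-p}$ with probability at least $1-\epsilon$. When both events occur, some $u\in U$ has $E^Tu\in D$. □

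**Lemma 4.** *Let $\rho_1>\dots>\rho_r$ be the slopes of the majorant in Section 2.2, and put $\rho_{r+1}=0$. Define $\kappa_j=a_j/\rho_i$ for $k_{i-1}<j\le k_i$.*

*(i) The sequence $(\kappa_j)$ is nonincreasing, $S_k\le F(k)$, $S_{k_i}=F(k_i)$, and $\kappa_{k_i}\ge p/(p+k_i)$.*

*(ii) It attains the minimum in (2.3). Hence (2.4) holds, and $\Phi_1(a)=\sum_i(\rho_i^2-\rho_{i+1}^2)F(k_i)$.*

*(iii) We have $\kappa_j\le2$ and $\sum_j\kappa_j^2\le Cp$ for an absolute constant $C$.*

*(iv) If $a_1\le1$, then $p\rho_1^2\le\eta\,\Phi_1(a)+e^{2/\eta}p$ for every $\eta>0$.*

**Proof of Lemma 4.** The statements about $S_k$ restate the definition of the majorant. The sequence is nonincreasing within each block. At the end of a block, concavity of $F$ gives

$$\kappa_{k_i}\ge F(k_i)-F(k_i-1)\ge F'(k_i)\ge p/(p+k_i).$$

Similarly, $\kappa_{k_i+1}\le F'(k_i)$ for $i<r$. This proves (i) and shows that $\kappa$ is feasible in (2.3).

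Write $\rho(j)=a_j/\kappa_j$. For any feasible $\kappa'$, convexity of $1/x$ and summation by parts give

$$\sum_j\frac{a_j^2}{\kappa_j'}-\sum_j\frac{a_j^2}{\kappa_j}\ge\sum_j\rho(j)^2(\kappa_j-\kappa_j')=\sum_i(\rho_i^2-\rho_{i+1}^2)\Big\{F(k_i)-\sum_{j\le k_i}\kappa_j'\Big\}\ge0.$$

This proves (ii). Part (iii) follows from $\kappa_j\le F(j)/j\le2(p/j)\log(1+j/p)$ and the finiteness of $\int_0^\infty x^{-2}\log^2(1+x)dx$.

For (iv), part (i) gives $\rho_1\le1+k_1/p$, so $\Phi_1(a)\ge\rho_1^2F(k_1)\ge p\rho_1^2\log\rho_1$. The claim follows by considering $\rho_1\ge e^{1/\eta}$ and $\rho_1<e^{1/\eta}$ separately. □

**Proof of Theorem 1.** Write $Q(u)=\sum_j(a_j/|z_j(u)|)^{2/L}$ and $\Phi=\Phi_L(a)$. We prove a stronger statement. If $a_1\le1$ and $U\subset\mathbb S$ is a deterministic closed set with $\sigma(U)\ge4^{-p}$, then with probability at least $1-\epsilon$,

$$(1-\epsilon)\Phi-Cp\le\min_{\mathbb S}Q\le\min_UQ\le(1+\epsilon)\Phi+Cp.\tag{A.7}$$

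The theorem follows because $Q$ and $\Phi$ are homogeneous of degree $2/L$ in $a$. It suffices to take $\epsilon<1/10$ and prove (A.7) with an absolute multiple of $\epsilon$ in place of $\epsilon$. Below, $C$ depends only on $L$ and $\epsilon$ and may change between lines. Put $t_0=p+\log(1/\epsilon)$.

*Lower bound for $L=1$.* Take $\kappa$ from Lemma 4, and apply Lemma 2 with $s=2$ and $t=\log(1/\epsilon)$. Lemma 4(i) gives $q\log(1/\kappa_{k_i})\le F(k_i)/2$. Together with Lemma 4(iii), this shows that for all $u$ and $i$,

$$\sum_{j\le k_i}\frac{\kappa_j^2}{z_j(u)^2}\ge(1-6\epsilon)F(k_i)-Cp.$$

Multiply by $\rho_i^2-\rho_{i+1}^2$ and sum over $i$. By Lemma 4(ii), $Q(u)\ge(1-6\epsilon)\Phi-Cp\rho_1^2$. Lemma 4(iv) with $\eta=\epsilon/C$ finishes the bound.

*Upper bound for $L=1$.* With the same $\kappa$, put $x=S_k/(2q)$. Since $S_k\le F(k)$, we have $k\ge p(e^x-1)$. Hence

$$\kappa_k\le\frac{S_k}k\le\frac{2x}{e^x-1}\le C_1e^{-(1-\epsilon)x},$$

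where $C_1$ depends only on $\epsilon$. Set $\kappa_0=\min(\kappa_*,C_1^{-1/\epsilon})$ and $\tilde\kappa_j=\min\{(1-5\epsilon)\kappa_j,\kappa_0\}$. Then $(1-\epsilon)x\le(1+\epsilon)\log(1/\tilde\kappa_k)$, and so

$$\sum_{j\le k}\tilde\kappa_j\le2q(1-5\epsilon)x\le(2-6\epsilon)q\log(1/\tilde\kappa_k).$$

Thus $\tilde\kappa$ satisfies (A.4). By Lemma 4(iii), at most $Cp$ indices have $\kappa_j>\kappa_0$. Consequently,

$$H:=\sum_j\frac{a_j^2}{\tilde\kappa_j}\le\frac{\Phi}{1-5\epsilon}+Cp,\qquad R:=\max_j\frac{a_j}{\tilde\kappa_j}\le2\rho_1+\frac1{\kappa_0}.$$

Let $Y$ correspond to $\tilde\kappa$ as in Lemma 3, and put $\vartheta=\epsilon/R^2$. By (A.1),

$$\log\mathbb E\exp\Big(\frac\vartheta2\sum_j\frac{a_j^2}{Y_j^2}\Big)=\sum_j\Big(\tilde\kappa_j-\sqrt{\tilde\kappa_j^2-\vartheta a_j^2}\Big)\le\frac{\vartheta H}{2-\epsilon}.$$

Therefore $\sum_ja_j^2/Y_j^2\le2H/(2-\epsilon)+2t_0/\vartheta$, except with probability at most $e^{-t_0}=\epsilon e^{-p}$. Lemma 3 gives the same bound for $\min_UQ$ with probability at least $1-3\epsilon$. Since $t_0/\vartheta\le Cp(\rho_1^2+1)$, Lemma 4(iv) finishes the bound.

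*Preparation for $L=2$.* Put $A=\|a\|_1$, $R=1+A/p$, $x_j=a_j/R$ and $H=c_0\sum_ja_j\log(1/x_j)$. Then $x_j\le1$, $\sum_jx_j\le p$, and

$$0\le H-\Phi\le c_0A\log(1+p/A)\le p.$$

Also $\Phi\ge c_0A\log(1+A/p)$. Thus for every $\eta>0$ we have $A\le\eta\Phi+C_\eta p$, with $C_\eta$ depending only on $\eta$. It is therefore enough to prove (A.7) with $H$ in place of $\Phi$ and $C(A+p)$ in place of $Cp$.

*Lower bound for $L=2$.* Partition the words into the sets $I_i=\{j:2^i\le\log(e/x_j)<2^{i+1}\}$, $i\ge0$. On each nonempty $I_i$, apply Lemma 2 with

$$s=1,\qquad\kappa_j=4^ix_j\le4^ie^{1-2^i}\le2,\qquad t=\log(2^{i+1}/\epsilon).$$

Multiply the resulting inequality by $R/4^i$. With probability at least $1-\epsilon$, for all $i$ and $u$,

$$\frac1{(1-\epsilon)^2}\sum_{j\in I_i}\frac{a_j}{|z_j(u)|}\ge\sum_{j\in I_i}a_j\Big\{(1-2\epsilon)c_0\log\frac1{4^ix_j}-2\Big\}-CRp\,2^{-i}.$$

For $j\in I_i$ we have $\log4^i\le2\log\log(e/x_j)\le\epsilon\log(1/x_j)+C$. Summing over $i$ and using $Rp=A+p$ gives $Q(u)\ge(1-5\epsilon)H-C(A+p)$.

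*Upper bound for $L=2$.* Take $\kappa_j=\kappa_*x_j$. Then $S_k\le p/e\le q$, so (A.4) holds. For $v\ge0$ we have $e^{v-v^2/2}\le1+\min(v,1)$. Hence

$$\log\mathbb E\,e^{\kappa_j/|Y_j|}\le\kappa_j+\mathbb E\min(\kappa_j/|Z|,1)\le\Lambda_1(\kappa_j)+3\kappa_j.$$

By Markov's inequality and Lemma 3, with probability at least $1-3\epsilon$ some $u\in U$ satisfies

$$\sum_j\frac{\kappa_j}{|z_j(u)|}\le\sum_j\{\Lambda_1(\kappa_j)+3\kappa_j\}+t_0.$$

Multiplying by $R/\kappa_*$ gives $Q(u)\le H+C(A+p)$.

*Both bounds for $L\ge3$.* Put $b_j=a_j^{2/L}\le1$ and $\psi(z)=\min(|z|^{-2/L},R)$. Choose $R=R(L,\epsilon)$ so that $\mathbb E\psi(Z)\ge(1-\epsilon^2)\nu_L$. Since $\psi$ is Lipschitz, symmetrization and the Rademacher contraction inequality [18, Theorem 4.12] give

$$\mathbb E\sup_{u\in\mathbb S}\Big|\sum_jb_j\{\psi(z_j(u))-\mathbb E\psi(Z)\}\Big|\le C\,\mathbb E\Big\|\sum_jb_je_j\Big\|\le C\sqrt{p\Phi}.$$

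By Markov's inequality, the supremum is at most $\epsilon\Phi+Cp$ with probability at least $1-\epsilon$. The lower bound follows from $Q(u)\ge\sum_jb_j\psi(z_j(u))$. At a fixed $u\in U$, the difference between these two quantities has mean at most $\epsilon^2\Phi$. It is thus at most $\epsilon\Phi$ with probability at least $1-\epsilon$, which gives the upper bound. □

Corollary 1 follows from Theorem 1 and Lemma 1.

**Proof of Theorem 2.** Split $Q=Q_0+Q_1$ into the sums over $j\le h$ and $j>h$, and let $E_0=(e_1,\dots,e_h)$. With probability at least $1-2e^{-t^2/2}$, all singular values of $E_0$ are within $\sqrt h+t$ of $\sqrt p$ [19, Theorem II.13]. We use this for large $p$, and almost sure full rank for the finitely many remaining pairs $(p,h)$. It follows that, for some $C_2=C_2(\epsilon)$, the singular values lie in $[\sqrt p/C_2,C_2\sqrt p]$ with probability at least $1-\epsilon/2$. Condition on such an $E_0$.

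For every $u\in\mathbb S$, Hölder's inequality gives

$$\sum_{j\le h}a_j^{2/(L+1)}\le Q_0(u)^{L/(L+1)}\|E_0^Tu\|^{2/(L+1)}.$$

Hence $Q_0(u)\ge\Psi_L(a)/C$.

Choose signs $\varsigma_j$ so that $\mathcal K=\{x:\|x\|\le1,\ \varsigma_je_j^Tx\ge0\text{ for }j\le h\}$ fills at least a fraction $2^{-h}$ of the unit ball. Let $\alpha_j\propto a_j^{2/(L+1)}$, $j\le h$, sum to one. By the bound on the least singular value, there is $x_0$ with $\|x_0\|\le1$ and $\varsigma_je_j^Tx_0=\sqrt{p\alpha_j}/C_2$ for all $j\le h$.

The compact set $x_0+\mathcal K$ avoids the origin and lies in the ball of radius $2$. Comparing volumes, its radial projection $U\subset\mathbb S$ has $\sigma(U)\ge2^{-h-p}\ge4^{-p}$. On $U$ we have $z_j(u)^2\ge p\alpha_j/(4C_2^2)$ for $j\le h$, and so $Q_0(u)\le C\Psi_L(a)$. This settles the case $h=d$.

If $h<d$, then $h\ge p/3$, which gives $p\,a_h^{2/L}\le9\Psi_L(a)$. The set $U$ is independent of the remaining columns, so (A.7) applies to $a'/a_h$. With conditional probability at least $1-\epsilon/2$,

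$$\tfrac12\Phi_L(a')-C\Psi_L(a)\le\min_{\mathbb S}Q_1\le\min_UQ_1\le2\Phi_L(a')+C\Psi_L(a).$$

The upper bound of the theorem follows. For the lower bound, we already have $\Psi_L(a)\le CQ_E(a)$, and the last display gives $\Phi_L(a')\le2Q_E(a)+C\Psi_L(a)$. Combining the two completes the proof. □
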